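# THE STAGEWISE ORACLE LADDER OVERCOUNTS STEPS EXPONENTIALLY ON NOISELESS ROTATION-INVARIANT GAUSSIAN TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent proposal counts the optimisation steps in a transformer by placing its risk on an oracle ladder of preconditioned gradient steps, fitted one at a time. We determine what a rung of this ladder is worth. We study the population ladder on noiseless Gaussian regression, with fixed dimension $d$, context length $n\ge d$, and a rotation-invariant covariance prior with eigenvalues bounded above and away from zero. With $\alpha=(n-d+1)/2$, rung $l$ has risk of order $(\log l)^{-\alpha}$, while $l$ jointly optimised steps have risk of order $l^{-\alpha}$. The best chain of $l$ scalar steps is placed at rung $2^{(c_\alpha+o(1))l}$, where $c_\alpha=\Gamma(\alpha+1)^{-1/\alpha}$ does not depend on the prior. Optimal linear self-attention is placed at a rung doubly exponential in its depth. The logarithmic rate persists when any fixed number of scalar steps is fitted together. With an unbounded covariance prior, a finite chain of fixed steps can beat every rung.

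## 1 INTRODUCTION

Depth in linear self-attention (LSA) is often compared with the iteration count of gradient descent (von Oswald et al., 2023; Ahn et al., 2023). Anonymous (2027) turns this comparison into a measurement. An oracle ladder adds one preconditioned step per rung, choosing it by least squares with the earlier steps frozen. A model is then assigned the rung whose risk it matches. That paper notes that stagewise fitting can be worse than joint fitting, and checks the difference at two and three steps. It also proves a lower bound for $l$ fixed steps on an ensemble of $l+1$ atoms, chosen separately for each $l$.

We ask how good the ladder is on a single Gaussian task family as the number of rungs grows. The effect already appears with one standard Gaussian feature and two noiseless examples. The best $l$ steps have risk $1/(l+1)$. The ladder has risks $1/2,\ 3/8,\ 13/40,\dots$, and we prove that this sequence is asymptotic to $1/\log_2 l$. A small discrepancy at three steps grows into an exponential one.

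Unless stated otherwise, the results concern population risk on noiseless Gaussian tasks with $n\ge d$ and a bounded rotation-invariant covariance prior.

1. **Exact rate.** We find the leading asymptotics of the ladder's preconditioners and risk (Theorem 1).
2. **Exchange rates.** The best $l$ fixed steps are placed at rung $2^{\Theta(l)}$, with an exact exponent for scalar steps. The best $L$-layer LSA is placed between rungs $2^{c2^L}$ and $2^{C3^L}$ (Theorem 2).
3. **Generality.** No fixed scalar look-ahead removes the logarithmic rate. Among stretched-exponential spectral tails, the exponential tail of Gaussian tasks is the heaviest for which the ladder converges to the Bayes risk (Theorem 3, Corollary 4). With small label noise, the lower bound lasts for polynomially many rungs in the inverse noise level (Proposition 5).

## 2 RELATED WORK

**Transformers as in-context optimisation.** Canonical LSA computes preconditioned gradient descent (Ahn et al., 2023), so the ladder is also greedy layer-by-layer training of that model. On bounded spectra, Vladymyrov et al. (2024) obtain second-order convergence from layers that update the features, and Gatmiry et al. (2024) derive depth lower bounds from polynomial degree. Theorem 2(c) adapts both ideas to unbounded Gaussian designs.

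**Greedy and average-case optimisation.** Fahy et al. (2024) learn preconditioners greedily, with guarantees under a uniform smoothness bound. Sambharya & Stellato (2024) fit scalar steps with a look-ahead of up to three. Pedregosa & Scieur (2020) and Cunha et al. (2022) identify jointly optimal methods through orthogonal polynomials, including the polynomial rate for Gamma spectral densities. We use that calculation for the jointly optimised side of the comparison.

**Steepest descent.** The ladder reduces to steepest descent in a Hilbert space. The two monotonicity properties in Lemma A.3 go back to Akaike (1959) and Forsythe (1968); see Faber et al. (2022) for a modern account. Pronzato et al. (2001) treat bounded operators. For bounded power-law spectra, steepest descent loses a factor of two in the convergence exponent, which is a quadratic overcount of steps (Velikanov & Yarotsky, 2022). Our contribution is the risk on unbounded spectra, where the overcount becomes exponential or infinite.

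## 3 SETTING

**Tasks.** Fix $n\ge d\ge1$. Draw $\Sigma\succ0$ from a law that is invariant under orthogonal conjugation and has all moments finite. Independently draw $w\sim\mathcal N(0,I_d)$ and $x_1,\dots,x_n,x_q\sim\mathcal N(0,\Sigma)$. Labels are $y_i=w^\top x_i+\tau\varepsilon_i$, with standard Gaussian $\varepsilon_i$ and with $\tau=0$ except in Proposition 5. Put
$$\widehat\Sigma=\frac1n\sum_i x_ix_i^\top,\qquad b=\frac1n\sum_i x_iy_i,\qquad \alpha=\frac{n-d+1}{2}.$$
The risk is $\mathbb E(\hat y-w^\top x_q)^2$. Without noise, the Bayes risk is zero.

**Task families.** A family is *bounded* if the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. We then write $\Lambda$ for the essential supremum of $\|\Sigma\|$ and $\theta=n/(2\Lambda)$. Examples are $\Sigma=I$, and a Haar-random basis with bounded scale and condition number. The sample covariance is unbounded even in these families.

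**Architecture.** Context tokens are $(x_i;y_i)$ and the query token is $(x_q;0)$. A layer maps every token $z$ to $z+PSQz$, where $S$ is the current normalised Gram matrix of the context tokens and $P,Q$ are arbitrary. The output is minus the last coordinate of the query.

**The oracle ladder.** A *chain* of $l$ steps predicts $x_q^\top w_l$, where
$$w_0=0,\qquad w_{k+1}=w_k+M_k(b-\widehat\Sigma w_k)$$
and the matrices $M_k$ are fixed. The chain is *scalar* if each $M_k$ is a multiple of $I$. The ladder chooses $M_k\in\mathbb R^{d\times d}$ to minimise the population risk of $w_{k+1}$, given the earlier matrices. We write $R_l$ for the risk of rung $l$, and $J_l$ for the least risk of a scalar chain of $l$ steps.

Constants $c,C>0$ and asymptotic notation may depend on $n$, $d$, the family and the look-ahead of Section 6.

## 4 INSTRUMENTS

**Placement.** A risk $\varepsilon$ is placed at rung
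$$\operatorname{pl}(\varepsilon)=\inf\{l:R_l\le\varepsilon\}.$$
A calibrated ladder would place the best $l$-step chain near rung $l$.

**Spectral measure.** Define $\mu$ by $\int f\,d\mu=\mathbb E\operatorname{tr}(\Sigma f(\widehat\Sigma))$. A scalar chain with step sizes $a_k$ has residual polynomial $r(s)=\prod_k(1-a_ks)$ and noiseless risk $\int r^2d\mu$. We say that $\mu$ has *tail exponent* $\gamma>0$ if
$$d\mu=s^{\alpha-1}h(s)\,ds,\qquad \log h(s)\sim-\theta s^\gamma\quad(s\to\infty),\tag{1}$$
where $\theta>0$ and $h$ is continuous and positive on $[0,\infty)$. Lemma A.1 shows that bounded families satisfy (1) with $\gamma=1$ and $\theta=n/(2\Lambda)$. For these families, set
$$\kappa=h(0)\,\Gamma(\alpha)\,\theta^{-\alpha}.$$

## 5 THEORY

The first theorem describes the ladder, and the second compares it with optimal models. All proofs are in Appendix A.

**Theorem 1 (Logarithmic ladder).** *On every noiseless bounded family, the ladder's preconditioners are scalar, and*
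$$M_k=(1+o(1))\frac{\theta}{2k\ln2}\,I,\qquad R_l=(1+o(1))\frac{\kappa}{(\log_2l)^{\alpha}}.$$

Each step amplifies the error on rare contexts with a very large eigenvalue. After $k$ steps, eigenvalues of order $k$ influence the least-squares fit despite their exponentially small probability. They hold the next step size to order $1/k$.

**Theorem 2 (Exchange rates).** *On every noiseless bounded family, the following hold as $l,L\to\infty$.*

*(a) The best scalar chain has $J_l\sim\kappa\,\Gamma(\alpha+1)\,l^{-\alpha}$, and*
$$\log_2\operatorname{pl}(J_l)\sim\frac{l}{\Gamma(\alpha+1)^{1/\alpha}}.$$

*(b) The infimum risk of $l$-step chains with arbitrary matrices is $\Theta(l^{-\alpha})$. Its placement is $2^{\Theta(l)}$.*

*(c) The infimum risk of $L$-layer LSA lies between $c\,3^{-\alpha L}$ and $2^{-\alpha L}$. Its placement lies between $2^{c2^L}$ and $2^{C3^L}$.*

The exponent in (a) depends only on $n-d$. When $n=d+1$, the ladder needs $2^{(1+o(1))l}$ rungs to match $l$ scalar steps, in every dimension and for every bounded family. A high placement can therefore be reached by a model that performs only a few fixed steps.

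## 6 GENERALITY

**Look-ahead and tails.** The ladder with *look-ahead* $m$ appends $m$ scalar steps at each stage and optimises them jointly, with earlier stages frozen. Let $R_k^{(m)}$ be its risk after $k$ stages. By Lemma A.1, $R_k^{(1)}=R_k$.

**Theorem 3 (Convergence threshold).** *Consider a noiseless family satisfying (1), and fix $m\ge1$. Every step size at stage $k$ is $\Theta(k^{-1/\gamma})$. The risk $R_k^{(m)}$ tends to zero if and only if $\gamma\ge1$. If $\gamma=1$, then $R_k^{(m)}=\Theta((\log k)^{-\alpha})$.*

**Corollary 4 (Infinite placement).** *Consider a noiseless family satisfying (1) with $1/2<\gamma<1$. For every fixed $m$, some finite scalar chain has risk below $\inf_kR_k^{(m)}$. An example is $\Sigma=(1+|G|)I$ with $G\sim\mathcal N(0,1)$.*

**Label noise.** Let $\tau$ be independent of the other variables, and put $\lambda=\mathbb E\tau^2/n$. The ladder is now fitted to the noisy risk.

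**Proposition 5 (Small noise).** *On every bounded family, rung $l\ge2$ has risk at least $c(\log l)^{-\alpha}$ whenever $\lambda\,l(\log l)^{\alpha+1}\le c$. For all sufficiently small $\lambda>0$, a scalar chain of $O(\log(1/\lambda))$ steps beats every rung up to $\lambda^{-1/2}$.*

## 7 DISCUSSION

On noiseless bounded families, one extra regressor removes the exponential loss. At each stage, fit a momentum term $N_k(w_k-w_{k-1})$ together with $M_k$. Averaging over orthogonal conjugation shows that both matrices can be taken scalar. The residuals attaining $J_l$ are orthogonal polynomials for $s\,d\mu$, so they satisfy
$$r_{k+1}=r_k-a_ksr_k+a_k'(r_k-r_{k-1})$$
for suitable scalars. By induction, the modified ladder has risk $J_l$. This is the classical local optimality of conjugate gradients. By Theorem 2, the modified ladder places the best $l$-step chain at rung $\Theta(l)$, and it still needs only one least-squares fit per rung.

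## 8 LIMITATIONS

The results are asymptotic at fixed $n\ge d$ and use rotation invariance. They concern the population ladder. A ladder fitted on a fixed finite sample sees a bounded spectrum and is not covered. We make no claim about the five noisy rungs fitted by Anonymous (2027), or about noisy rungs beyond the range of Proposition 5. For look-ahead $m\ge2$ we treat only scalar steps. The base in Theorem 2(c) is determined only to lie between two and three.

## A PROOFS

Let $d\nu=s\,d\mu$. For functions of $s$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$.

**Lemma A.1 (Reduction).** *The ladder is scalar, with or without noise. Every bounded family satisfies (1) with $\gamma=1$ and $\theta=n/(2\Lambda)$.*

*Proof.* Suppose the first $k$ steps are scalar, with residual $r$. The next gradient is $r(\widehat\Sigma)b$, and $\widehat\Sigma\, r(\widehat\Sigma)$ is almost surely invertible. The risk is therefore a strictly convex quadratic in $M_k$. It is invariant under orthogonal conjugation, so its unique minimiser commutes with every orthogonal matrix and is scalar.

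Write the Wishart density in eigenvalue coordinates (Muirhead, 1982, Chapter 3). With $s_1=s$ and an independent Haar basis $v_1,\dots,v_d$,
$$h(s)=C\int\mathbb E\Big[\frac{v_1^\top\Sigma v_1}{(\det\Sigma)^{n/2}}\,e^{-\frac n2\sum_js_jv_j^\top\Sigma^{-1}v_j}\Big]\prod_{i<j}|s_i-s_j|\prod_{j\ge2}s_j^{\alpha-1}ds_j.$$
This function is positive, and continuous by dominated convergence. It is at most $C(1+s)^{d-1}e^{-\theta s}$. For the lower bound, restrict to $s_2,\dots,s_d\in[1,2]$ and to the positive-probability event $\frac n2v_1^\top\Sigma^{-1}v_1\le\theta+\varepsilon$. This gives $h(s)\ge c_\varepsilon e^{-(\theta+\varepsilon)s}$ for $s\ge3$. □

The first part of the next lemma is a standard restricted-range estimate.

**Lemma A.2 (Polynomial estimates).** *Assume (1).*

*(i) There is $D$ such that $\langle q,sq\rangle\le D(k+1)^{1/\gamma}\|q\|^2$ whenever $\deg q\le k$.*

*(ii) For each $D'\ge1$ there is $c>0$ such that, for $N\ge1$ and $z_1,\dots,z_N\in[0,D'N^{1/\gamma}]$,*
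$$\Big\|\prod_i(z_i-s)\Big\|\ge(cN^{1/\gamma})^N\|1\|.$$

*Proof.* For $s\ge1$, the density of $\nu$ lies between $ce^{-2\theta s^\gamma}$ and $Ce^{-\theta s^\gamma/2}$.

(i) Put $X=(k+1)^{1/\gamma}$ and expand $q$ in Legendre polynomials on $[X,2X]$. The $j$th Legendre polynomial is at most $(2x)^j$ at $x\ge1$. By Cauchy–Schwarz, for $s\ge2X$,
$$q(s)^2\le\frac{(8s/X)^{2k}}X\int_X^{2X}q(t)^2dt\le\frac{(8s/X)^{2k}}X\,e^{C(k+1)}\|q\|^2.$$
For a sufficiently large constant $D_0$, it follows that
$$\int_{D_0X}^\infty sq^2d\nu\le X\|q\|^2\int_{D_0}^\infty\big(Cx^2e^{-\theta x^\gamma/2}\big)^{k+1}dx\le X\|q\|^2.$$
Take $D=D_0+1$.

(ii) Put $Y=D'N^{1/\gamma}$. The product has modulus at least $Y^N$ on $[2Y,\infty)$, and this set has $\nu$-measure at least $e^{-CN}$. □

**Notation for the stages.** Fix the look-ahead $m$. Let $r_0=1$ and $r_{k+1}=p_kr_k$, where $p_k$ minimises $\int p^2r_k^2d\mu$ subject to $\deg p\le m$ and $p(0)=1$. The normal equations are
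$$\langle r_{k+1},qr_k\rangle=0\qquad(\deg q<m).\tag{2}$$
Thus $p_k$ is the degree-$m$ orthogonal polynomial for $r_k^2\nu$. It has simple positive zeros $\rho_{k,1}<\dots<\rho_{k,m}$, so real step sizes $1/\rho_{k,i}$ realise it. Taking $k=0$ and $m=l$ also shows that
$$J_l=\min\Big\{\int r^2d\mu:\deg r\le l,\ r(0)=1\Big\}.\tag{3}$$

Suppressing $m$, define
$$R_k=\int r_k^2d\mu,\quad\delta_k=R_k-R_{k+1},\quad g_k=\|r_k\|^2,\quad u_k=\frac{r_k}{\sqrt{g_k}},$$
$$\pi_k(s)=\prod_i(\rho_{k,i}-s),\quad\sigma_k=\|\pi_ku_k\|,\quad t_k=\sum_{j<k}\sum_i\frac1{\rho_{j,i}}.$$
Then
$$u_{k+1}=\pi_ku_k/\sigma_k,\qquad g_{k+1}/g_k=\sigma_k^2/\pi_k(0)^2.\tag{4}$$
On $I_k=[0,1/(2t_k)]$ we have $r_k(s)\ge1-st_k\ge1/2$, so
$$R_k\ge\mu(I_k)/4,\qquad g_k\ge\nu(I_k)/4.\tag{5}$$

**Lemma A.3 (Step sizes).** *Assume (1). Then $\sigma_k$ is nondecreasing, $\delta_k$ is nonincreasing, $g_k\le\rho_{k,m}\delta_k$, and*
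$$\sigma_k^2\le\rho_{k,1}\,\rho_{k,m}^{2m-2}\,\rho_{k+1,m}.\tag{6}$$
*Moreover, $\rho_{k,i}\asymp(k+1)^{1/\gamma}$ and $\sigma_k\asymp(k+1)^{m/\gamma}$.*

*Proof.* Since $\deg(\pi_{k+1}-\pi_k)<m$, equation (2) gives
$$\sigma_{k+1}\langle u_{k+2},u_k\rangle=\langle u_{k+1},\pi_{k+1}u_k\rangle=\langle u_{k+1},\pi_ku_k\rangle=\sigma_k.\tag{7}$$
Hence $\sigma_k\le\sigma_{k+1}$.

Equation (2) also gives $\int r_{k+1}\,p\,r_k\,d\mu=R_{k+1}$ whenever $\deg p\le m$ and $p(0)=1$. Taking $p=p_{k+1}$,
$$R_{k+1}=\int r_{k+2}r_k\,d\mu\le(R_{k+2}+R_k)/2,$$
so $\delta_{k+1}\le\delta_k$. Taking $p=1$ and applying Gauss quadrature for $u_k^2\nu$,
$$\delta_k=g_k\int\frac{1-p_k(s)}s\,u_k^2\,d\nu=g_k\sum_i\frac{\omega_i}{\rho_{k,i}},$$
where the weights $\omega_i$ are positive and sum to one. Thus $g_k/\rho_{k,m}\le\delta_k\le g_k/\rho_{k,1}$. Monotonicity of $\delta_k$ now gives $g_{k+1}/g_k\le\rho_{k+1,m}/\rho_{k,1}$. Together with (4), this proves (6).

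For $q=r_k\pi_k/(\rho_{k,i}-s)$, equation (2) gives $\rho_{k,i}=\langle q,sq\rangle/\|q\|^2$. By Lemma A.2(i), $\rho_{k,i}\le D(m(k+1))^{1/\gamma}$. By monotonicity and Lemma A.2(ii), for $k\ge1$,
$$\sigma_k^k\ge\prod_{j<k}\sigma_j=\frac{\|\pi_0\cdots\pi_{k-1}\|}{\|1\|}\ge(ck^{1/\gamma})^{mk}.$$
Inequality (6) then yields $\rho_{k,1}\ge ck^{1/\gamma}$ and $\sigma_k\le Ck^{m/\gamma}$. □

**Lemma A.4 (Risk).** *Assume (1) with $\gamma=1$. For $k\ge2$ we have $t_k\asymp\log k$ and $c(\log k)^{-\alpha-1}\le g_k\le C$. Moreover,*
$$R_k\sim h(0)\,\Gamma(\alpha)\,(2t_k)^{-\alpha}.$$

*Proof.* The first bounds follow from Lemma A.3, (5) and $\delta_k\le R_0/(k+1)$.

Fix a small $\varepsilon>0$. On $[0,\varepsilon]$,
$$e^{-2st_k(1+C\varepsilon)}\le r_k(s)^2\le e^{-2st_k}.$$
This interval contributes the claimed expression, up to a factor that tends to one as $k\to\infty$ and then $\varepsilon\to0$.

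For the remainder, put $j=\lceil\sqrt k\rceil$, and let $Y\ge c\sqrt k$ be the smallest zero from stages $j,\dots,k-1$. On $[\varepsilon,Y]$,
$$r_k^2\le r_j^2e^{-2\varepsilon(t_k-t_j)}\le r_j^2k^{-c\varepsilon}.$$
This interval contributes at most $R_0k^{-c\varepsilon}$. The interval $(Y,\infty)$ contributes at most $g_k/Y\le C/\sqrt k$. Both terms are $o(t_k^{-\alpha})$. □

**Proof of Theorem 1.** Take $m=1$, write $\rho_k=\rho_{k,1}$, and rescale $s$ so that $\theta=1$. It suffices to prove $\rho_k\sim2k\ln2$. Undoing the rescaling then gives $2t_l\sim\theta\log_2l$, and Lemma A.4 gives the risk. We already know that $\rho_k\asymp\sigma_k\asymp k$.

*Step 1: a two-step inequality.* Consecutive $u_k$ are orthogonal. By (7), $\langle u_k,u_{k+2}\rangle=c_k:=\sigma_k/\sigma_{k+1}$. Since
$$(\rho_{k+2}-s)u_k=(\rho_{k+2}-\rho_k)u_k+\sigma_ku_{k+1},$$
we obtain
$$\frac{c_k(\rho_{k+2}-\rho_k)}{\sigma_{k+2}}=\langle u_k,u_{k+3}\rangle=\langle u_k-c_ku_{k+2},\ u_{k+3}-c_{k+1}u_{k+1}\rangle.$$
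The last two vectors have squared norms $1-c_k^2$ and $1-c_{k+1}^2$. Therefore
$$|\rho_{k+2}-\rho_k|\le\frac{\sqrt{(\sigma_{k+1}^2-\sigma_k^2)(\sigma_{k+2}^2-\sigma_{k+1}^2)}}{\sigma_k}\le\frac{\sigma_{k+2}^2-\sigma_k^2}{2\sigma_k}.\tag{8}$$

*Step 2: the effective edge of the spectrum.* On $s>\max_{j<k}\rho_j$, the function $H_k(s)=\log r_k(s)^2-s$ is strictly concave. Its maximiser $\xi_k$ satisfies
$$\sum_{j<k}\frac2{\xi_k-\rho_j}=1.\tag{9}$$
Thus $\xi_k$ is increasing, and $2k\le\xi_k\le2k+\max_{j<k}\rho_j\le Ck$.

For $s\ge\xi_k$ we have $sH_k'(s)\le\xi_k-s$. Integrating gives
$$H_k(s)-H_k(\xi_k)\le-c_\varepsilon s\qquad\text{for }s\ge(1+\varepsilon)\xi_k.$$
The density of $\nu$ is $e^{-s+o(s)}$ and $r_k^2$ increases beyond $\xi_k$, so
$$g_k\ge r_k(\xi_k)^2\,\nu([\xi_k,\infty))=e^{H_k(\xi_k)-o(k)}.$$
It follows that $H_k(\xi_k)\le o(k)$. It also follows that, for large $k$, the density of $u_k^2\nu$ is at most $e^{-c_\varepsilon s/2}$ on $s\ge(1+\varepsilon)\xi_k$.

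Every unit vector in $\operatorname{span}(u_k,u_{k+1})$ is bounded pointwise by $C(1+s)|u_k|$. Hence the compression of multiplication by $s$ to this span,
$$\mathcal T_k=\begin{pmatrix}\rho_k&-\sigma_k\\-\sigma_k&\rho_{k+1}\end{pmatrix},$$
has eigenvalues in $[0,\bar\xi_k]$ for some $\bar\xi_k=(1+o(1))\xi_k$. In particular,
$$(\bar\xi_k-\rho_k)(\bar\xi_k-\rho_{k+1})\ge\sigma_k^2.$$
Both factors lie in $[0,Ck]$, so both are at least $ck$. For large $k$, the same then holds for $\xi_k-\rho_k$ and $\xi_k-\rho_{k+1}$, and
$$\phi_k:=\log\frac{(\xi_k-\rho_k)(\xi_k-\rho_{k+1})}{\sigma_k^2}\ge-o(1).$$
Finally, multiply (9) at index $k+1$ by $\xi_{k+1}$ and use that $s/(s-\rho_j)$ is decreasing. For large $k$,
$$0\le\xi_{k+1}-\xi_k\le\frac{2\xi_k}{\xi_k-\rho_k}\le C.\tag{10}$$

*Step 3: the trace is usually close to the edge.* Put $A_k=\rho_k+\rho_{k+1}$ and $\chi_k=\log(\rho_k\rho_{k+1}/\sigma_k^2)$. By (6), $\chi_k\ge0$. By (4) and Lemma A.4,
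$$\sum_{k<K}\chi_k=\log\frac{g_0\rho_K}{g_K\rho_0}=O(\log K).$$
For large $k$,
$$H_{k+2}(\xi_{k+2})\ge H_{k+2}(\xi_k)=H_k(\xi_k)+2(\phi_k-\chi_k).$$
Summing from a fixed large $k_0$ gives $\sum_{k_0\le k<K}\phi_k\le o(K)$. Since $\phi_k\ge-o(1)$, the sum of $|\phi_k|$ is also $o(K)$. Both $\phi_k$ and $\chi_k$ are bounded, and
$$\xi_k(\xi_k-A_k)=\sigma_k^2(e^{\phi_k}-e^{\chi_k}).$$
Consequently,
$$\sum_{1\le k<K}|\xi_k-A_k|=o(K^2).\tag{11}$$

*Step 4: $\xi_K\le2\sigma_K+o(K)$.* Fix $\eta\in(0,1)$ and an integer $N\ge3$. By (11), for $1\le i<N$ we can choose an integer $k_i\in[iK/N,(i+1)K/N)$ with $|\xi_{k_i}-A_{k_i}|=o(K)$.

Call the block $[k_i,k_{i+1}]$ *good* if $\sigma_{k_{i+1}+1}/\sigma_{k_i}\le1+\eta$. The logarithms of these ratios sum to at most $2\log(\sigma_K/\sigma_{k_1})\le C\log N$. At most $C\eta^{-1}\log N$ blocks are therefore bad.

Put $B_k=\sigma_k+\sigma_{k+1}$, which is nondecreasing. Within a good block, (8) gives
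$$A_{k+1}-A_k\le(1+\eta)(B_{k+1}-B_k).$$
The total increase of $\xi$ over good blocks is thus at most $2(1+\eta)\sigma_K+o(K)$. By (10), each bad block and the final segment $[k_{N-1},K]$ contribute at most $CK/N$. Also $\xi_{k_1}\le CK/N$. Hence
$$\xi_K\le2(1+\eta)\sigma_K+\frac{CK\log N}{\eta N}+o(K).$$
Let $K\to\infty$, then $N\to\infty$, then $\eta\to0$.

*Step 5: the constant.* The eigenvalues of $\mathcal T_k$ differ by $\sqrt{(\rho_k-\rho_{k+1})^2+4\sigma_k^2}$ and lie in $[0,(1+o(1))\xi_k]$. Step 4 forces $\rho_k-\rho_{k+1}=o(k)$ and $\operatorname{tr}\mathcal T_k\sim\xi_k$. Thus $\rho_k\sim\xi_k/2$.

Let $a=\limsup\xi_k/k$, so that $\rho_j\le(a/2+o(1))j$. Along a subsequence attaining $a$, equation (9) gives
$$1\le\int_0^1\frac{2\,dx}{a-ax/2}=\frac{4\ln2}{a}.$$
The same argument with the inequalities reversed gives $\liminf\xi_k/k\ge4\ln2$. Hence $\rho_k\sim2k\ln2$. □

**Proof of Theorem 2.** By Theorem 1,
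$$\log_2\operatorname{pl}(\varepsilon)\sim(\kappa/\varepsilon)^{1/\alpha}\qquad(\varepsilon\to0).$$
It remains to prove the risk estimates.

*Scalar chains.* Expansion in Laguerre polynomials gives the classical identity
$$\min_{\deg r\le l,\ r(0)=1}\int_0^\infty r^2s^{\alpha-1}e^{-as}ds=\frac{\Gamma(\alpha)a^{-\alpha}}{\sum_{j\le l}\binom{j+\alpha-1}{j}}=\frac{\Gamma(\alpha)a^{-\alpha}}{\binom{l+\alpha}{l}}=:\mathcal L_l(a).\tag{12}$$

We transfer it to $\mu$ by the usual device of a fixed polynomial multiplier. Fix $0<\varepsilon<\theta/2$. Polynomials times $e^{-\varepsilon s/2}$ are uniformly dense in $C_0[0,\infty)$. Indeed, the Laplace transform of an annihilating measure has all derivatives zero at $\varepsilon/2$, so the measure vanishes.

Let $\psi$ be positive, continuous and bounded, with $\psi(0)=1$. Approximating $e^{-s}/\sqrt{\max(1,\psi)}$ and normalising gives a polynomial $p$ with $p(0)=1$ and $p^2e^{-\varepsilon s}\psi\le1+\varepsilon$. Apply this to
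$$\psi_+=\frac{h(s)e^{(\theta-\varepsilon)s}}{h(0)},\qquad\psi_-=\frac{h(0)e^{-(\theta+\varepsilon)s}}{h(s)},$$
and let $j$ bound the degrees of the two polynomials. Multiplying test polynomials in (3) and (12) by them gives
$$\frac{h(0)}{1+\varepsilon}\,\mathcal L_{l+j}(\theta+2\varepsilon)\le J_l\le(1+\varepsilon)\,h(0)\,\mathcal L_{l-j}(\theta-2\varepsilon).$$
Since $\binom{l+\alpha}{l}\sim l^\alpha/\Gamma(\alpha+1)$, this proves (a) and the upper bound in (b).

*Lower bounds.* Consider a predictor $x_q^\top\hat w$, where $\hat w$ is a polynomial of degree at most $N$ in the input Gram matrix
$$S=\begin{pmatrix}\widehat\Sigma&\widehat\Sigma w\\w^\top\widehat\Sigma&w^\top\widehat\Sigma w\end{pmatrix}.$$
An $l$-step chain has this form with $N=l$. For LSA, the cumulative token map satisfies $T_0=I$ and $T_{j+1}=(I+P_jT_jST_j^\top Q_j)T_j$. Its degree grows from $N$ to at most $3N+1$, so we may take $N=(3^L-1)/2$.

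Condition on $\Sigma$ and write $\widehat\Sigma=W+\zeta e_de_d^\top$, where $\zeta$ is the Schur complement of the leading $(d-1)\times(d-1)$ block. Then $W$ is singular, and $\zeta$ is an independent multiple of a $\chi^2_{n-d+1}$ variable (Muirhead, 1982, Theorem 3.2.10). Choose a unit vector $v\in\ker W$ and set
$$f(\zeta)=\mathbb E_w\big[(v^\top w)\,v^\top(w-\hat w)\big].$$
This is a polynomial of degree at most $N$. At $\zeta=0$, the matrix $S$ does not depend on $v^\top w$, so $f(0)=1$. By Cauchy–Schwarz, $f(\zeta)^2\le\mathbb E_w|w-\hat w|^2$. The variable $\zeta$ has a Gamma law of shape $\alpha$, and $\Sigma\succeq cI$. By (12), the risk is at least
$$c\Big/\binom{N+\alpha}{N}\ge c'N^{-\alpha}.$$

*Upper bound for LSA.* We use rescaled Newton–Schulz layers. Choosing $P=\operatorname{diag}(I,0)$ and $Q=-a\operatorname{diag}(I,0)$ leaves the labels unchanged and sends each covariance eigenvalue $s$ to $s(1-as)^2$. Up to a known rescaling, a layer can therefore apply
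$$F_\beta(x)=\tfrac{27\beta}4\,x(1-\beta x)^2.$$
For $1/3\le\beta\le1$ this maps $[0,1]$ into itself. On that interval,
$$F_{0.95}(x)\ge\min(6.2x,\ 0.016),\qquad1-F_{1/3}(x)=\tfrac14(4-x)(1-x)^2\le(1-x)^2.$$
The first inequality is direct on $[0,0.01]$. On $[0.01,1]$ it follows from unimodality and the endpoint values.

Put $N=3^{L-1}$, $U=D_1N$ and $j=\lceil2\log_2L\rceil$. Starting from $x=s/U$, apply $F_{0.95}$ for $L-1-j$ layers and then $F_{1/3}$ for $j$ layers. Call the result $\Phi(s)$. Let the last layer take one scalar gradient step, with step size undoing the rescaling. It predicts $x_q^\top\Phi(\widehat\Sigma)w$.

The residual $r=1-\Phi$ has degree $N$ and satisfies:

- $0\le r\le1$ on $[0,U]$;
- $r\le0.984^{L^2}$ on $[U\,6.2^{-(L-1-j)},U]$;
- $|r(s)|\le(4s/U)^N$ for $s\ge U$, by Chebyshev's extremal inequality.

For a large constant $D_1$, the last region contributes at most
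$$CU\int_1^\infty\big(16x^2e^{-\theta D_1x/2}\big)^Ndx\le Ce^{-N}.$$
The risk is thus at most
$$C\big(L^6(3/6.2)^L\big)^\alpha+C\,0.984^{2L^2}+Ce^{-N},$$
which is below $2^{-\alpha L}$ for large $L$. □

**Proof of Theorem 3.** Lemma A.3 gives the step sizes, and Lemma A.4 gives the rate for $\gamma=1$. If $\gamma<1$, then $t_k$ is bounded, and (5) keeps the risk away from zero.

If $\gamma\ge1$, then $\sum_k1/\rho_{k,m}=\infty$, whereas $\sum_kg_k/\rho_{k,m}\le R_0$. Hence $\liminf g_k=0$. For $\varepsilon>0$ below all the zeros, $R_k\le\mu([0,\varepsilon])+g_k/\varepsilon$. Since $R_k$ is decreasing, it tends to zero. □

**Proof of Corollary 4.** By Theorem 3, it suffices to show $J_l\to0$. Let $\tilde\mu$ be the symmetric image of $\mu$ under $s\mapsto\pm\sqrt s$, with a unit atom added at zero. Since $\gamma>1/2$, this measure has a finite exponential moment, so polynomials are dense in $L^2(\tilde\mu)$. Approximate the indicator of $\{0\}$ and take even parts. This gives polynomials $r$ with $r(0)\to1$ and $\int r^2d\mu\to0$. Now apply (3).

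For the example, let $h_0$ correspond to $\Sigma=I$ and put $V=1+|G|$. Then $h(s)=\mathbb E[V^{1-\alpha}h_0(s/V)]$, which is continuous and positive. By Laplace's method,
$$\log h(s)\sim-\min_{v>0}\Big(\frac{ns}{2v}+\frac{v^2}2\Big)=-\frac32\Big(\frac{ns}2\Big)^{2/3}.$$
Thus $\gamma=2/3$. □

**Proof of Proposition 5.** A scalar chain now has risk
$$\int\big(r^2+\lambda(1-r)^2/s\big)\,d\mu.$$
Let $r_k$ be the residual of the noisy ladder. Define $g_k$ and $u_k$ as before, and put $\rho_k=\langle u_k,su_k\rangle\le D(k+1)$. Minimising over the next step gives step size $1/\tilde\rho_k$, where
$$\tilde\rho_k=\frac{\rho_k+\lambda}{1-\lambda g_k^{-1}\int r_k(1-r_k)\,d\mu}.\tag{13}$$
The integral has modulus at most $2R_0$, because $\int r_k^2d\mu\le R_0$. Put $\eta_k=\tilde\rho_k-\rho_k$ and $\sigma_k=\|(\tilde\rho_k-s)u_k\|$.

Let $c_*$ be the constant of Lemma A.2(ii) for $D'=D+1$, and set
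$$c_1=\tfrac12\min\Big(\rho_0,\frac{c_*^2}{32D}\Big),\qquad\eta=\min\Big(1,\ c_1,\ \frac{c_*^2}{8(D+1)}\Big).$$
We show by induction that $|\eta_k|\le\eta$ and $\tilde\rho_k\ge c_1(k+1)$ for $k<l$.

Assume both bounds before index $k$. The earlier step sizes sum to at most $(1+\log l)/c_1$, so (5) gives $g_k\ge c(\log l)^{-\alpha-1}$. By (13),
$$|\eta_k|\le C\lambda\,l(\log l)^{\alpha+1}\le\eta,$$
provided the constant in the proposition is small enough. This settles $k=0$.

For $k\ge1$, Lemma A.2(ii) gives $\max_{j<k}\sigma_j\ge c_*k$. Now $\langle u_j,u_{j+1}\rangle=\eta_j/\sigma_j$, and the computation in (7) becomes
$$\sigma_{j+1}\ge\langle u_{j+1},(\tilde\rho_{j+1}-s)u_j\rangle=\sigma_j+(\tilde\rho_{j+1}-\tilde\rho_j)\,\eta_j/\sigma_j.$$
For $j\le k-2$ with $\sigma_j\ge c_*k/2$, the last term has modulus at most $2(D+1)\eta/c_*\le c_*/4$. Starting from the maximising index gives $\sigma_{k-1}\ge c_*k/2$. By Cauchy–Schwarz,
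$$\sqrt{\rho_k\rho_{k-1}}\ge|\langle u_k,su_{k-1}\rangle|=\Big|\sigma_{k-1}-\frac{\tilde\rho_{k-1}\eta_{k-1}}{\sigma_{k-1}}\Big|\ge\frac{c_*k}4.$$
Thus $\rho_k\ge c_*^2k/(16D)\ge2c_1(k+1)$, and $\tilde\rho_k\ge c_1(k+1)$. This completes the induction. Applying (5) gives risk at least $c(\log l)^{-\alpha}$.

For the second claim, let $r$ attain the noiseless optimum $J_N$, and put $q=1-r$. Then $q(0)=0$ and $\int q^2d\mu\le4R_0$. By Markov's polynomial inequality, $\max_{[0,1]}|q'|\le2N^2\max_{[0,1]}|q|$. Hence $|q|$ is at least half its maximum on an interval of length $1/(4N^2)$, and both maxima are at most $CN^C$. It follows that $\int q^2s^{-1}d\mu\le CN^C$.

The noisy risk of this chain is therefore at most $CN^{-\alpha}+C\lambda N^C$. For $N=\lceil C'\log(1/\lambda)\rceil$, with $C'$ large and $\lambda$ small, this is below the lower bound for rung $\lfloor\lambda^{-1/2}\rfloor$. Earlier rungs have at least that risk. □
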